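\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Logarithmic Seeding of an Uncertain Technology:\\ A Short Proof and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao (2025) argues that a firm unsure of its product's quality should seed logarithmically many agents, and that using a single type costs only a fraction $O(1/n)$ of its payoff in a network of size $n$. I give a short, self-contained proof based on one vertex-deletion identity. It uses the conditions implicit in Gao's argument: finitely many types with positive shares, a single giant component, positive marginal costs, and no mass seeding. Some such conditions are necessary. For irreducible good-state networks, I show that the result holds with no limit on seeding if the weight on the bad state is above an explicit threshold, and is false if the weight is below it.
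\end{abstract}

\section{Introduction}

Each extra beta tester makes it likelier that a good product takes off, and exposes more people to a bad one. How many testers should a firm recruit, and from which groups? The main theorem of \citet{gao} answers that, in an inhomogeneous random network on $n$ agents, it should recruit $\Theta(\log n)$ of them and may as well take them all from one group.

The second claim compares payoffs of order $n$ up to an additive constant, so it needs precise estimates. Gao's argument quotes the size and uniqueness of the giant component, the duality principle, and the mean sizes of small components. It treats these limits as exact, without bounding the errors. It then solves the one-type problem by marginal analysis, and the general problem by a relaxation, a linear program and rounding. I know of no other proof.

The proof below needs none of the quoted random graph theory, and uses no branching or exploration process. It starts from one observation: a set of unseeded agents fails to adopt exactly when it has no link to those who would adopt in its absence. This leads to a formula for the payoff of every seed set,
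\[
\text{payoff}=n\bar y-c\cdot s-\Theta\big(ne^{-h\cdot s}\big)+O\big(1+|S|^2/n\big),
\]
where $s$ counts the seeds of each type and $\bar y,c,h$ are Gao's constants. Both claims then follow at once, for any finite number of types, from the shape of the function $x\mapsto \rho x+ae^{-x}$.

The theorem is printed in \citet{gao} with no condition on the weight placed on the bad state, and in that form it is false: if the weight is small, seeding everyone is better. Gao's calculation presupposes a single giant component, positive net marginal costs, and $o(n/\log n)$ seeds. Theorem~\ref{main} keeps the first two conditions and weakens the third to at most $\delta n$ seeds. Proposition~\ref{range}, which the main proof does not use, determines when the limit on seeds can be dropped, apart from one boundary value of the weight.

\paragraph{Related Literature} The model, the two claims and the index that ranks types are due to \citet{gao}. The network model and its component theory are due to \citet{bjr}.

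The identity I use is not new. It is a form of the final-size equations for epidemics of \citet{ball} and \citet{pl}. The closest work in method is \citet{rath}, who proves a one-seed version, including for block models. For Erd\H{o}s--R\'enyi graphs, he Taylor-expands it to find subcritical component sizes, and evaluates it at suitable parameters to control small and intermediate supercritical components. Step~2 and the upper bound in Step~3 below use the same two ideas. What I add is an estimate that is uniform over multitype seed sets and accurate enough for the seeding problem. The use of Jensen's inequality in Step~3 resembles the influence bounds of \citet{lsv}.

Within the seeding literature, \citet{ams} exploit the fact that random seeds rarely miss a large component, which also appears in Step~3. \citet{sadler} ranks types by a seed multiplier and seeds the best one, with the goal of maximizing contagion.

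\section{Model}

A set $N$ of $n$ agents is partitioned into groups $N_i$, indexed by a finite set of types $\mathcal T$. The shares $\mu_i=|N_i|/n$ converge to positive limits. The state $X$ is good ($G$) or bad ($B$). In state $X$, each pair of agents of types $i,j$ is linked independently with probability $\kappa^X(i,j)/n$, where $\kappa^X$ is symmetric and nonnegative. Let $T^X=[\kappa^X(i,j)\mu_j]_{i,j}$ be the matrix of mean neighbor counts.\footnote{\citet{gao} gives $T^X$ this meaning but omits the factor $\mu_j$ from its definition. The factor does appear in his equation for $y$.} At the limiting shares, the spectral radius of $T^B$ is below one and that of $T^G$ is above one. I take $T^G$ to be irreducible, the usual condition for a single giant component. Section~\ref{disc} treats reducible kernels.

The designer picks $S\subseteq N$ without seeing the state or the links. Write $s_i=|S\cap N_i|$. The set of adopters $R$ is the union of the components that meet $S$. With $A^X(S)=\E^X|R|$ and a weight $\lambda>0$, the payoff is
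\[
U(S)=A^G(S)-\lambda A^B(S).
\]

Functions of vectors and inequalities between vectors are read coordinatewise. Let $y$ be the nonzero solution of $y=1-e^{-T^Gy}$ in the cube $[0,1]^{\mathcal T}$, and set
\begin{gather*}
\bar y=\mu\cdot y,\qquad h=-\log(1-y)=T^Gy,\qquad D=\diag(1-y),\\
C^B=(I-T^B)^{-1}\one,\qquad C^G=(I-T^GD)^{-1}\one,\qquad c=\lambda C^B-DC^G .
\end{gather*}
Gao interprets $y_i$ as the probability that a type-$i$ seed reaches the giant component and $c_i$ as its net marginal cost. His marginal cost per probability is $c_i/h_i$. Let $j^*$ be a type that minimizes it.

Here is the standard check that these quantities are well defined. In either state, $f(z)=1-e^{-Tz}$ is an increasing map of the cube to itself.
\begin{itemize}
\item In the bad state, two fixed points satisfy $|z-z'|\le T|z-z'|$, and iterating gives $z=z'$. So $0$ is the only fixed point.
\item In the good state, $f(u)>u$ for a small positive multiple $u$ of the Perron vector, so the iterates of $u$ increase to a fixed point $y$. Nonzero fixed points are positive by irreducibility. If there were two, we could label them so that $\theta=\min_i z_i/z_i'<1$. Strict concavity would give $z\ge f(\theta z')>\theta z'$, a contradiction.
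\item Since $Dh=he^{-h}<1-e^{-h}=y$, we have $T^GDh<h$. So $T^GD$ has spectral radius below one.
\end{itemize}
All quantities are computed at the actual shares $|N_i|/n$. One vector $u$ works for all large $n$, so by uniqueness $y$ converges to its value at the limiting shares, and hence so do $h,C^B,C^G$ and $c$.

Throughout, $n$ is large and implied constants depend on neither $n$ nor $S$. A term $\Theta(x)$ lies between two positive constant multiples of $x$. An agent used as a subscript on a type-indexed quantity stands for that agent's type.

\section{Optimal Seeding}

\begin{theorem}\label{main}
In the model above, suppose every $c_i$ has a positive limit. There is a $\delta>0$ such that, if $S^*$ maximizes $U$ among sets of at most $\delta n$ agents, then:
\begin{enumerate}
\item $|S^*|=\Theta(\log n)$;
\item any set $S^\circ$ of $(\log n)/h_{j^*}+O(1)$ agents of type $j^*$ satisfies
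\[
U(S^\circ)=U(S^*)-O(1)=\big(1-O(1/n)\big)U(S^*).
\]
\end{enumerate}
In particular, both conclusions hold for the unrestricted optimum whenever it has $o(n)$ seeds.
\end{theorem}

Gao's first claim itself says that the optimum has $o(n)$ seeds, so the bound $\delta n$ excludes no case in which his theorem is true.

The proof begins with the identity. Its one- and two-agent cases give expected adoption in terms of the probability that a good product flops. The full identity gives that probability, and the last step optimizes.

\begin{proof}
\textbf{Step 1: The identity.} Fix a state and any seed set $S$. Let
\[
q_i(A)=\prod_j\big(1-\kappa(i,j)/n\big)^{|A\cap N_j|}
\]
be the probability that a type-$i$ agent outside a fixed set $A$ has no link to it. For $v\notin S$, put $Z_v=\one\{v\notin R\}/q_v(R)$. Then
\begin{equation}\label{id}
\E\prod_{v\in W}Z_v=1\qquad\text{for every }W\subseteq N\setminus S.
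\end{equation}
Indeed, condition on the network with $W$ deleted, and let $R'$ be the set that $S$ reaches there. The set $W$ avoids $R$ exactly when it has no link to $R'$. This has conditional probability $\prod_{v\in W}q_v(R')$, and when it happens $R=R'$.

Let $z_i=|R\cap N_i|/|N_i|$ and $\sigma_i=s_i/|N_i|$ be the adopting and seeded fractions of type $i$. Since $-\log(1-p)=p+O(p^2)$ and is at least $p$,
\begin{equation}\label{q}
(Tz)_i\le-\log q_i(R)\le (Tz)_i+O(1/n).
\end{equation}
Therefore
\[
F_i(z):=1-(1-z_i)e^{(Tz)_i}=1-\frac1{|N_i|}\sum_{v\in N_i\setminus S}Z_v+O(1/n).
\]
The $Z_v$ are bounded, and by \eqref{id} they have mean one and are uncorrelated. So $F_i(z)$ has variance $O(1/n)$, and with $\eta=1/n+|S|^2/n^2$,
\begin{equation}\label{mom}
\E F(z)=\sigma+O(1/n),\qquad \E\|F(z)\|^2=O(\eta).
\end{equation}

\medskip\noindent\textbf{Step 2: Expected adoption.} The zeros of $F$ are the fixed points of $f$. In the bad state the only zero is $0$, where the Jacobian is $J=I-T^B$. We have $\|z\|=O(\|F(z)\|)$ on the cube: near $0$ because $J$ is invertible, and elsewhere by compactness. The bound is uniform in $n$ because $F$ and its derivatives converge uniformly. Taylor's theorem gives $z=J^{-1}F(z)+O(\|F(z)\|^2)$, so by \eqref{mom},
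\begin{equation}\label{zb}
\E^B z=J^{-1}\sigma+O(\eta).
\end{equation}

In the good state the zeros are $0$ and $y$, and the Jacobian at $y$ is the invertible matrix $J=D^{-1}-T^G=(I-T^GD)D^{-1}$. Fix a small constant $\eps>0$. Say that the product \emph{flops} if $|R|\le\eps n$, and let $\pi$ be the probability of this event. Consider the remainder $z-y-J^{-1}F(z)$. If the product does not flop, $z$ is bounded away from $0$, and the argument above shows that the remainder is $O(\|F(z)\|^2)$. If it flops, the remainder is $-y+O(\eps)$, which lies between $-2y$ and $-y/2$ for small $\eps$. So in each coordinate,
\begin{equation}\label{zg}
\E^G z=y+J^{-1}\sigma-\Theta(\pi)+O(\eta).
\end{equation}

In both states $H=\diag(\mu)J$ is symmetric, so $n\mu\cdot J^{-1}\sigma=\mu\cdot H^{-1}s=s\cdot H^{-1}\mu=s\cdot J^{-1}\one$. As $|R|=n\mu\cdot z$, equations \eqref{zb} and \eqref{zg} give
\begin{equation}\label{A}
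A^B(S)=s\cdot C^B+O(n\eta),\qquad A^G(S)=n\bar y+s\cdot DC^G-\Theta(n\pi)+O(n\eta).
\end{equation}

\medskip\noindent\textbf{Step 3: The probability of a flop.} Working in the good state, we show that
\begin{equation}\label{pi}
\pi=\Theta(e^{-h\cdot s})+O(1/n).
\end{equation}

For the upper bound, take $\theta\in(0,1]$. Expanding the product and applying \eqref{id} to each term gives
\[
\E\prod_{v\notin S}(1-\theta y_v+\theta y_vZ_v)=1.
\]
An adopter's factor is $1-\theta y_v$. A non-adopter's factor is at least $Z_v^{\theta y_v}\ge e^{\theta y_v(Tz)_v}$, by the weighted AM--GM inequality and \eqref{q}. Symmetry of $\kappa$ gives $\sum_{v\in N}y_v(Tz)_v=\sum_{v\in R}h_v$, and adopters contribute at most $K|R|^2/n$ to the left side, where $K=\max\kappa^G$. Multiplying by $\prod_{v\in S}(1-\theta y_v)$, we obtain
\[
\E\exp\Big(\sum_{v\in R}\big[\theta h_v+\log(1-\theta y_v)\big]-K|R|^2/n\Big)\le\prod_{v\in S}(1-\theta y_v).
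\]
At $\theta=1$ the brackets vanish, so $\P(|R|\le\sqrt n)\le e^Ke^{-h\cdot s}$. At $\theta=1/2$ they are at least some constant $2\gamma>0$, because $1-y_i/2>\sqrt{1-y_i}$. Taking $\eps\le\gamma/K$, the exponent is at least $\gamma|R|$ on a flop, so $\P(\sqrt n<|R|\le\eps n)\le e^{-\gamma\sqrt n}$. Adding the two estimates gives the upper bound.

For the lower bound, assume $|S|\le\sqrt n$, since otherwise $e^{-h\cdot s}=O(1/n)$. Take any $W\subseteq N\setminus S$ of size $\lceil\sqrt n\rceil$, and let $R_W,z_W$ describe adoption when $W$ is seeded instead of $S$. By \eqref{zg}, $\E z_W\le y+O(n^{-1/2})$. Now $W$ avoids $R$ exactly when $S$ has no link to the set that $W$ reaches with $S$ deleted. That set is contained in $R_W$, so \eqref{q} and Jensen's inequality give
\[
\P(W\cap R=\emptyset)\ge\E\prod_{v\in S}q_v(R_W)\ge e^{-s\cdot T\E z_W-O(1)}\ge e^{-h\cdot s-O(1)}.
\]
A uniformly random $W$ avoids a given set of more than $\eps n$ agents with probability at most $(1-\eps/2)^{\sqrt n}$. So the average of the left side over $W$ is at most $\pi+O(1/n)$. This proves \eqref{pi}.

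\medskip\noindent\textbf{Step 4: The designer's choice.} By \eqref{A} and \eqref{pi}, every $S$ satisfies
\begin{equation}\label{loss}
L(S):=n\bar y-U(S)=c\cdot s+\Theta(ne^{-h\cdot s})+O(1+|S|^2/n).
\end{equation}
So far we have not used the sign of $c$. Let $\rho=c_{j^*}/h_{j^*}$, so that $c\ge\rho h$ and $\rho$ has a positive limit. By \eqref{loss}, $L(S^\circ)=\rho\log n+O(1)$.

Choose $\delta$ so that the term $O(|S|^2/n)$ is at most $c\cdot s/2$ in absolute value when $|S|\le\delta n$. Then $L(S^*)\le L(S^\circ)$ forces $|S^*|=O(\log n)$. Put $x=h\cdot s^*-\log n$. For some constant $a>0$, \eqref{loss} now gives
\[
\rho\log n+(\rho x+ae^{-x})-O(1)\le L(S^*)\le L(S^\circ)=\rho\log n+O(1).
\]
The function $\rho x+ae^{-x}$ tends to infinity as $x\to\pm\infty$, so $x=O(1)$. Hence $h\cdot s^*=\log n+O(1)$, which gives part~1. The display also gives $L(S^\circ)-L(S^*)=O(1)$. Since $U(S^*)\sim n\bar y$, this is part~2.
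\end{proof}

The proof says something about the exact optimum too. Substituting $x=O(1)$ into \eqref{loss} gives $\sum_i(c_i-\rho h_i)s_i^*=O(1)$. If one type is strictly best at the limiting shares, all but boundedly many optimal seeds are therefore of that type.

\section{Discussion}\label{disc}

Positive marginal costs do not by themselves rule out mass seeding. Take one type, with $\kappa^G=2\log2$, $\kappa^B=0.9$ and $\lambda=1/4$. Then $y=1/2$ and $c=2.5-0.5/(1-\log 2)>0$. Yet seeding everyone pays $3n/4$, while by \eqref{loss} any $o(n)$ seeds pay at most $n/2+o(n)$.

The dividing line can be found exactly. In the following definitions, use the limiting shares. For $\sigma\ne0$ in the cube, the equation $F(z)=\sigma$ is equivalent to $z=\sigma+(1-\sigma)f(z)$. It has a solution $z^X(\sigma)\ge\sigma$ by Brouwer's theorem, and the two uniqueness arguments of Section~2 apply to this map as well. Define
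\[
g(\sigma)=\mu\cdot z^G(\sigma)-\bar y,\qquad b(\sigma)=\mu\cdot z^B(\sigma),\qquad \lambda^*=\sup_{\sigma\ne0}\frac{g(\sigma)}{b(\sigma)}.
\]

\begin{proposition}\label{range}
In the model of Section~2, $0<\lambda^*<\infty$. Let $S^*$ maximize $U$ over all subsets of $N$. If $\lambda>\lambda^*$, both conclusions of Theorem~\ref{main} hold for $S^*$. If $\lambda<\lambda^*$, then $|S^*|=\Theta(n)$.
\end{proposition}

\begin{proof}
Suppose the seeded fractions converge to $\sigma\neq0$. By Step~1, $F(z)\to\sigma$ in probability, so $z\to z^X(\sigma)$ in probability by compactness and uniqueness. Thus
\begin{equation}\label{mass}
U(S)/n\to\bar y+g(\sigma)-\lambda b(\sigma).
\end{equation}
Also $\pi\to0$ by \eqref{pi}, so dividing \eqref{A} by $n$ and taking limits gives
\[
g(\sigma)=\sum_i\mu_i\sigma_i(1-y_i)C_i^G+O(\|\sigma\|^2),\qquad b(\sigma)=\sum_i\mu_i\sigma_iC_i^B+O(\|\sigma\|^2).
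\]
As $b(\sigma)\ge\mu\cdot\sigma$, it follows that $\lambda^*<\infty$. Letting $\sigma\to0$ along axis $i$ gives $\lambda^*\ge(1-y_i)C_i^G/C_i^B>0$.

If $\lambda>\lambda^*$, every $c_i$ therefore has a positive limit. Moreover, every limit in \eqref{mass} is below $\bar y=\lim U(S^\circ)/n$. So the optimal seeded fractions have no nonzero limit point, $|S^*|=o(n)$, and Theorem~\ref{main} applies. If $\lambda<\lambda^*$, some limit in \eqref{mass} exceeds $\bar y$. By \eqref{loss}, $o(n)$ seeds pay at most $n\bar y+o(n)$, so they are not optimal along any subsequence.
\end{proof}

I do not determine whether mass seeding is optimal at the single value $\lambda=\lambda^*$.

Theorem~\ref{main} also holds for reducible $T^G$ if one irreducible class of types has limiting spectral radius above one and all the others have it below one. The good-state network is then a disjoint union over classes. Steps 1--3 do not need the shares to sum to one, so the good-state estimates apply to the first class and the bad-state argument applies to the others. Summing gives \eqref{loss}, with $y_i=h_i=0$ outside the first class. Step~4 is unchanged if we read $c_i/0$ as $+\infty$. The remaining reducible kernels fall outside the theorem. If a class has spectral radius exactly one, $C^G$ is undefined. If two classes have spectral radius above one, seeds of a single type miss one of them entirely and lose a payoff of order $n$.

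Finally, computing $j^*$ at the actual shares matters only when types tie in the limit. By \eqref{loss}, using another tied type $j$ loses $(c_j/h_j-\rho)\log n+O(1)$. The ratios are smooth in $\mu$ by the implicit function theorem, since $J$ is invertible. So this loss is also bounded whenever the shares converge at rate $O(1/\log n)$.

\end{document}
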